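\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\diamondsuit$\end{rem}}

\begin{document}

\title{Short Proofs for the Minimum Quartet Tree Cost Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Minimum Quartet Tree Cost problem every quartet topology on $n$ objects has a cost, and one seeks the ternary tree whose embedded topologies are cheapest in total. Cilibrasi and Vit\'anyi showed that the problem is NP-hard, and has no polynomial time approximation scheme unless P=NP, by appealing to earlier hardness theorems about quartets. We give a direct proof: a graph with three extra leaves is already a hard instance, because every tree colors the graph with three colors. The same authors showed that $5n-16$ swaps of a leaf with a leaf or a subtree lead from any tree to any other. We replace their case analysis by a selection sort, which takes a few lines and lowers the bound to $2n-6$.

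{\em Index Terms}---graph coloring, hierarchical clustering, NP-hardness, quartet tree, tree mutation
\end{abstract}

\section{Introduction}
A hierarchical clustering of a collection of objects can be drawn as a tree with the objects at its leaves. Once we have a way to score such trees, two questions arise. How hard is it to find the best tree? And if we search for it by making small changes, how many changes are needed to reach it?

\subsection{Clustering by Quartet Costs}
Cilibrasi and Vit\'anyi \cite{CV} score a tree by adding up costs of the shapes that it induces on sets of four objects. This gives the Minimum Quartet Tree Cost (MQTC) problem. Their principal theoretical result answers the first question: the problem is NP-hard, and it has no polynomial time approximation scheme (PTAS) unless P=NP. Their longest proof answers the second: for $n\ge4$, at most $5n-16$ leaf-to-leaf and subtree-to-leaf swaps connect any two trees on $n$ objects. We give simpler proofs of both results.

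\subsection{Related Work}
The earlier arguments run as follows.

(i) Hardness is proved in \cite{CV} by observing that MQTC contains the Maximum Quartet Consistency (MQC) problem. That step is short, since the work lies in the hardness of MQC. Steel \cite{St} obtained this from the Betweenness problem \cite{Op}, using a gadget of auxiliary leaves and quartet topologies for every constraint. For approximation, \cite{CV} invokes a second result on MQC, citing \cite{BJKLW}. NP-hardness can also be derived from that of forbidden rooted triples \cite{Br}, or from the classification of phylogeny constraint problems \cite{BJP}.

(ii) The bound $5n-16$ is proved in the appendix of \cite{CV}. Two internal nodes and a leaf are contracted, the smaller tree is transformed by induction, and the contracted node is expanded again. The result is then repaired in three cases, each with two subcases. For pruning and regrafting of subtrees, the number of moves needed in the worst case is known to be below $n$ \cite{AS}, and in fact $n-\Theta(\sqrt n)$ \cite{DGH,AM}. That move, however, is not among those the theorem allows.

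\subsection{Present Work}
Section~\ref{sect.hard} reduces graph 3-colorability directly to MQTC. The objects are the vertices of the graph and the three colors. There are no further leaves, and no earlier result about quartets is used. The lemma behind the reduction also excludes a PTAS, and it improves the five-object example of \cite{CV} from $4/5$ to $2/3$. Section~\ref{sect.mut} proves the bound $2n-6$ from the definitions, by putting one leaf in place with each swap. Thus we recover all four theorems of \cite{CV}.

\subsection{Origin of the Ideas and Results Used}
The idea of reading a 3-coloring from the three branches at the meeting point of three leaves occurs in work of Fiorini and Joret \cite{FJ} on the Balanced Minimum Evolution problem. So does the three-legged tree that realizes a given coloring. Their objective depends on path lengths, which calls for padding leaves and distance estimates. Our observation is that quartet costs express the coloring constraint exactly. Connecting two trees through a fixed comb is likewise an old device, used for rotation distance in \cite{CW}. What we add is that a single swap places a leaf of the comb.

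We import two standard facts about graphs. A {\em 3-coloring} is any map from the vertices to three colors. An edge is {\em monochromatic} if its ends have the same color, and a graph is {\em 3-colorable} if some 3-coloring has no such edge.

{\bf Fact 1} \cite{GJS}. Deciding whether a graph is 3-colorable is NP-complete.

{\bf Fact 2} (Petrank \cite{Pe}; see also \cite{GS}). There is a constant $\gamma>0$ such that, unless P=NP, no polynomial time algorithm finds for every 3-colorable graph $(V,E)$ with $E\ne\varnothing$ a 3-coloring with fewer than $\gamma|E|$ monochromatic edges.

Fact 2 rests on the PCP theorem. It is used only in Theorem~\ref{theo.ptas}.

\section{The Quartet Method}
Let $N$ be a set of $n$ objects. A {\em tree on $N$} is an undirected tree whose leaves are the elements of $N$ and whose other nodes are unlabeled and have degree 3. A {\em quartet} is a four-element subset of $N$. Each of the three ways to split a quartet into two pairs is a {\em quartet topology}, written $uv|wx$.

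\begin{definition}
\rm
A tree {\em embeds} $uv|wx$ if its $u$--$v$ path and its $w$--$x$ path have no node in common.
\end{definition}

Fix three objects $a,b,c\in N$. In a tree $T$ on $N$, the $a$--$b$, $a$--$c$ and $b$--$c$ paths share exactly one node $p$. Since $p$ has degree 3, deleting it leaves three components, containing $a$, $b$ and $c$ respectively.

\begin{definition}
\rm
The {\em color} of a leaf in $T$ is the one of $a,b,c$ that lies in its component.
\end{definition}

\begin{lemma}\label{lem.color}
(i) If distinct leaves $u,v$ both have color $a$, then $T$ embeds $uv|bc$. The same holds with $a,b,c$ permuted.

(ii) If leaves $u,v\notin\{a,b,c\}$ have different colors, then $T$ embeds none of $uv|ab$, $uv|ac$, $uv|bc$.

(iii) Every map from $N\setminus\{a,b,c\}$ to $\{a,b,c\}$ is the coloring given by some tree.
\end{lemma}
\begin{IEEEproof}
(i) The $u$--$v$ path stays in the component of $a$, which the $b$--$c$ path does not enter.

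(ii) The $u$--$v$ path contains $p$, and so do the other three paths.

(iii) Start from the star with center $p$ and leaves $a,b,c$. For each remaining object, subdivide an edge on the path from $p$ to its intended color, and attach the object to the new node.
\end{IEEEproof}

\section{Minimum Quartet Tree Cost}
An instance consists of $N$ and a function $C$ that gives a cost to every quartet topology. The {\em cost} $C_T$ of a tree $T$ on $N$ is the total cost of the topologies it embeds. Let $m$ be the sum over all quartets of the least of their three costs, and $M$ the sum of the greatest. We assume $M>m$, since otherwise all trees are optimal.

\begin{definition}
\rm
The {\em score} of $T$ is $S(T)=(M-C_T)/(M-m)$. The {\em MQTC optimization problem} asks for a tree of greatest score, or equivalently of least cost. The {\em MQTC decision problem} asks, for a given rational $0\le k\le1$, whether some tree has $S(T)\ge k$.
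\end{definition}

\subsection{Computational Hardness}\label{sect.hard}

\begin{theorem}\label{theo.hard}
The MQTC decision problem and the MQTC optimization problem are NP-hard, even if every cost is 0 or 1.
\end{theorem}
\begin{IEEEproof}
Given a graph $G=(V,E)$ with $E\neq\varnothing$, take three new objects $a,b,c$ and let $N=V\cup\{a,b,c\}$. Put
\begin{equation}\label{eq.cost}
C(uv|ab)=C(uv|ac)=C(uv|bc)=1\qquad\text{for every edge }uv\in E,
\end{equation}
and give all other topologies cost 0. This takes polynomial time. The topologies in \eqref{eq.cost} belong to $3|E|$ different quartets, so $m=0$, $M=3|E|$, and
\begin{equation}\label{eq.score}
S(T)=1-\frac{C_T}{3|E|}.
\end{equation}
By Lemma~\ref{lem.color}(i) and (ii), an edge contributes to $C_T$ if and only if it is monochromatic in the coloring given by $T$. By (iii), every 3-coloring of $G$ is given by some tree. Hence $G$ is 3-colorable if and only if some tree has $C_T=0$, that is, $S(T)=1$. This is the decision problem with $k=1$, and it is also settled by computing the cost of an optimal tree. Fact 1 completes the proof.
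\end{IEEEproof}

\begin{definition}
\rm
A {\em PTAS} for the MQTC optimization problem returns, for each fixed $\epsilon>0$ in polynomial time, a tree whose score is at least $1-\epsilon$ times the greatest score.
\end{definition}

\begin{theorem}\label{theo.ptas}
Unless P=NP, the MQTC optimization problem has no PTAS.
\end{theorem}
\begin{IEEEproof}
For a 3-colorable graph, the instance \eqref{eq.cost} has greatest score 1. A PTAS with $\epsilon<\gamma/3$ therefore returns a tree $T$ with $C_T<\gamma|E|$, by \eqref{eq.score}. The coloring given by $T$ can be read off in polynomial time, and each of its monochromatic edges contributes at least 1 to $C_T$. So it has fewer than $\gamma|E|$ such edges, and Fact 2 gives P=NP.
\end{IEEEproof}

\begin{remark}
\rm
One may instead measure approximation by cost. Then Fact 1 suffices, since a tree within any factor of the least cost has cost 0 exactly when $G$ is 3-colorable.
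\end{remark}

It is shown in \cite{CV} that on five objects the best score can be as low as $4/5$. The coloring gives a stronger example.

\begin{theorem}
There is an instance with five objects in which every tree has $S(T)\le 2/3$.
\end{theorem}
\begin{IEEEproof}
Let $N=\{u,v,a,b,c\}$. Give cost 1 to
\[
ub|ac,\quad uc|ab,\quad vb|ac,\quad vc|ab,\quad uv|bc,
\]
and cost 0 to the rest, so that $m=0$ and $M=3$. Apply Lemma~\ref{lem.color}(i) to a tree $T$. If $u$ or $v$ has color $b$ or $c$, then $T$ embeds one of the first four topologies. Otherwise both have color $a$, and $T$ embeds the fifth. Hence $C_T\ge1$.
\end{IEEEproof}

\section{Sufficiency of the Simple Mutations}\label{sect.mut}
The heuristic of \cite{CV} moves between trees by random mutations. The bound $5n-16$ concerns only the following ones.

\begin{definition}
\rm
Let $u-x-\cdots-y-w$ be a path of at least three edges that ends in a leaf $w$. A {\em swap} replaces the edges $ux$ and $yw$ by $uy$ and $xw$. Thus it exchanges $w$ with the subtree that hangs from the path at $u$. It is a {\em leaf-to-leaf swap} if $u$ is a leaf, and a {\em subtree-to-leaf swap} otherwise.
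\end{definition}

A swap is undone by another swap, along the path $u-y-\cdots-x-w$.

\begin{theorem}\label{theo.mut}
For $n\ge3$, any tree on $n$ objects can be turned into any other tree on the same objects by at most $2n-6$ swaps. In particular, no swap is needed for $n=3$, and $5n-16$ swaps suffice for $n\ge4$.
\end{theorem}
\begin{IEEEproof}
Call the objects $l_1,\ldots,l_n$, and root every tree at $l_n$. Each internal node then has two children, and we write the subtree at that node as the unordered pair $(A,B)$ of the subtrees at its children. Define the {\em combs} $K_1=l_1$ and $K_k=(K_{k-1},l_k)$.

We claim that, for $2\le k<n$, a subtree with leaves $l_1,\ldots,l_k$ can be turned into $K_k$ by at most $k-2$ swaps inside it. For $k=2$ it already is $K_2$. For $k>2$, write it as $(A,B)$ with $l_k$ in $A$. Unless $A$ is the single leaf $l_k$, the path from the root of $B$ to $l_k$ has at least three edges, and we swap $B$ with $l_k$. In either event the subtree now has the form $(R,l_k)$, where $R$ has leaves $l_1,\ldots,l_{k-1}$. By induction, at most $k-3$ further swaps turn $R$ into $K_{k-1}$. This proves the claim.

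Taking $k=n-1$, every tree reaches one and the same tree, namely $K_{n-1}$ attached to $l_n$, in at most $n-3$ swaps. Follow this sequence for the first tree, and then the sequence for the second tree in reverse.
\end{IEEEproof}

\begin{remark}
\rm
The authors of \cite{CV} expected $n$ steps to suffice when all their mutations are allowed. These include subtree transfers, for which see \cite{AS}. They also include {\em interchanges}, defined like swaps except that $w$ need not be a leaf, and $n-3$ interchanges are already enough. This is trivial for $n=3$. For $n>3$, choose two leaves with a common neighbor in the target tree, and call them $l_{n-1},l_n$. By the first step of the proof above, at most one swap gives them a common neighbor in the initial tree too. Delete both leaves from both trees, treat that neighbor as a new leaf, and use induction. An interchange in the smaller tree is an interchange in the larger one, along the same path.
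\end{remark}

\section{Conclusion}
Three fixed leaves divide a tree into three branches, and quartet costs can charge for every edge of a graph whose ends lie in the same branch. This accounts for the hardness of solving the MQTC problem and of approximating it. One swap brings any leaf to the top of a subtree that contains it. This accounts for the sufficiency of the mutations, with $2n-6$ in place of $5n-16$. We do not claim that $2n-6$ is the best possible bound.

\end{document}
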